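# THREE TOKENS AT A TIME: THE OPTIMAL END-TO-END COST OF BLACK-BOX EQUALITY TESTING FOR DISCRETE ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor who compares two language model endpoints pays both to find a revealing query and to repeat it. Zhang et al. (2026) bound the second expense in the discrete attention model. Their query must be supplied, and their bound grows exponentially with the range of the attention scores. We determine the whole expense up to universal constants, with no assumption on the scores. For vocabulary size $K$, context limit $L$ and error probability $\eta$, the optimal number of calls for detecting an $\varepsilon$-difference on some unknown query is

$$\Theta\Big(K^2\Big[\frac{\log(1/\eta)}{\varepsilon^2}+\frac{\log K}{\log L}+\log\log L\Big]\Big).$$

More generally, we find the optimal monetary cost for every ratio of input to output prices. When a query may be supplied, we show that one with at most three distinct tokens is cost-optimal up to a constant for every pair of models. Two-token queries can be worse by an unbounded factor.

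## 1 Introduction

A customer of a hosted language model sees its responses but not its weights. Model equality testing asks whether those responses follow the same law as the responses of a trusted reference (Gao et al., 2025). Since each token is billed, recent audits request only one token per call (Chauvin et al., 2026; Bruckner, 2026; Zhang et al., 2026).

Zhang et al. (2026, Theorem 4.4) analyze this practice in the attention model of Ildiz et al. (2024). Suppose the normalized scores of two models have magnitude at most $B$, and their largest discrepancy is $\Delta$. Given the two-token query that attains $\Delta$, a paired permutation test has both errors at most $\eta$ after

$$O\Big(\frac{\log(1/\eta)}{\kappa(B)\Delta^2}\Big)\text{ calls},\qquad \kappa(B):=\frac{e^B}{(1+e^B)^2}.\tag{1}$$

Three issues remain. The query depends on parameters that the auditor cannot see. The factor $1/\kappa(B)$ is exponential in $B$, even for models that are easy to tell apart. Finally, no lower bound accompanies (1). We therefore ask:

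*What does an optimal audit cost when it must find its own queries and the attention scores are arbitrary?*

The difficulty is that a query reveals little about two tokens unless both have a fair chance of being returned. The auditor has to discover which tokens have comparable scores, and how often to repeat one of them to balance the other. Our audit performs this search at constant accuracy. It spends high accuracy only on $O(K^2)$ queries, each with at most three distinct tokens.

Our **main contributions** are: (i) **An end-to-end audit.** It needs no supplied query and no bound on the scores. (ii) **Matching lower bounds.** Its cost is optimal simultaneously in the vocabulary size, context limit, separation, error probability and prices (Theorem 4.2). (iii) **An optimal supplied query.** In the setting of (1), we give a bound that is never worse up to a constant, can be exponentially better, and is tight for each pair of models (Theorem 4.3).

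## 2 Related Work

**Black-box model equality testing.** The closest result is (1). The arXiv version of Zhang et al. (2026) states it for bounded $B$ and adds a power bound at a fixed prompt. We keep their permutation test as a subroutine. Chauvin et al. (2026) search for inputs on which two tokens tie and analyze their local sensitivity. Our balanced queries follow the same principle. Gu et al. (2025) show that the best Hellinger distance over queries governs testing between two *known* softmax models, and the lower bound in Theorem 4.3 is a priced version of that argument. Price et al. (2026) estimate the distance between the sequence distributions of autoregressive models, whereas we detect a difference on the worst prompt.

**Learning attention and choice models.** Bhattamishra et al. (2026) and Kim and Kim (2026) recover attention weights from real-valued outputs. We observe only sampled tokens. Once the last token is fixed, our model is a multinomial logit in which items may be repeated and one item is always present. Chierichetti et al. (2026) show that learning a multinomial logit on all subsets of $K$ items takes $\Theta(K\varepsilon^{-2}\log K)$ samples. We borrow two of their ideas: grouping approximately sorted items around centers, and building hard instances from widely separated pairs. Their model has no repetitions or token prices. In our testing bound, $\log K$ does not multiply $\varepsilon^{-2}$.

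**Conditional sampling.** Equivalence testers with conditional samples detect a difference between two *unconditioned* distributions (Canonne et al., 2015; Acharya et al., 2018; Chakraborty et al., 2023). They can ignore items of tiny mass, which we cannot. Hiding a random scale to force a doubly logarithmic cost is an idea from that literature.

**Noisy search and selection.** We use noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2024) and median elimination (Even-Dar et al., 2006) as black boxes. Our coarse sort treats comparisons as imprecise in the sense of Ajtai et al. (2016), and our dyadic edges are the shortcuts of a skip list (Pugh, 1990). Lemma B.1 follows the usual change-of-measure argument for bandits (Mannor and Tsitsiklis, 2004).

## 3 Problem Formulation

**Notations.** We write $[K]:=\{1,\dots,K\}$ and $\sigma(z):=1/(1+e^{-z})$. Logarithms are natural unless a base is shown. All hidden constants are universal. A query $q$ is a nonempty sequence over $[K]$. It has length $|q|$ and contains $\nu_i$ copies of token $i$.

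**Definition 3.1** (Discrete attention; Ildiz et al., 2024). *An endpoint is a matrix $\mathbf A\in\mathbb R^{K\times K}$. On a query $q$ ending in $k$, it uses fresh randomness to return one token, with law*

$$p_{\mathbf A}(i\mid q)=\frac{\nu_i e^{A_{ik}}}{\sum_j\nu_j e^{A_{jk}}}.$$

For endpoints $\mathbf A_0,\mathbf A_1$, put $b_m(i,k):=(A_m)_{ik}-(A_m)_{kk}$. The parameters in (1) are $\Delta:=\max_{i,k}|b_1(i,k)-b_0(i,k)|$ and $B:=\max_{m,i,k}|b_m(i,k)|$. Let $\mathrm{TV}(q)$ be the total variation distance between the two response laws. Their Hellinger distance is

$$H(q):=\Big(\sum_i\big(\sqrt{p_{\mathbf A_0}(i\mid q)}-\sqrt{p_{\mathbf A_1}(i\mid q)}\big)^2\Big)^{1/2}.$$

We have $\mathrm{TV}(q)\le H(q)\le\sqrt2$.

**Cost.** Both endpoints charge $c_p\ge0$ per input token and $c_g\ge0$ per output token. We choose the currency so that $c_p+c_g=1$. A call of length $r$ then costs $w(r):=c_pr+c_g\ge1$. Thus $c_p=0$ counts calls and $c_p=1$ counts input tokens. The cost of a test is its largest total expenditure over all executions.

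**Definition 3.2** (End-to-end audit). *A $(K,L,\varepsilon,\eta)$-audit is a randomized, adaptive test that sends queries of length at most $L$ to two unknown endpoints. With probability at least $1-\eta$, it must*

1. *accept if the endpoints agree on every query;*
2. *reject if $H(q)\ge\varepsilon$ for some $q$ with $|q|\le L$.*

*The infimum of the costs of such audits is $\mathcal C^\star(K,L,\varepsilon,\eta)$.*

## 4 Proposed Method

We first outline the audit and then state its guarantees. Appendix A specifies each step.

### 4.1 The Three-Token Probe Audit

**Working Length.** The audit sends no query longer than

$$\ell:=\min\{L,\max\{3,\lceil 1/c_p\rceil\}\},$$

where $\ell=L$ if $c_p=0$. Each such call costs at most 3.

**Comparison Graph.** For each endpoint and each last token, we roughly sort the vocabulary by score and refine the order within short blocks. This produces a graph whose edges have levels $t\ge0$, with $O(K2^{-t})$ edges at level $t$. Any fixed relevant pair of tokens is likely to be joined by an almost monotone walk with $O(1)$ edges per level.

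**Balanced Probes.** A *probe* is a query $q$ together with a token $a$. It records whether the response equals $a$. Its *gap* is

$$\big|\sqrt{p_{\mathbf A_0}(a\mid q)}-\sqrt{p_{\mathbf A_1}(a\mid q)}\big|.$$

For each edge, we search for repetition counts that balance its two tokens as well as length $\ell$ permits. Each edge yields at most six probes.

**Paired Permutation Test.** On one probe, we draw $n$ bits from each endpoint and form the paired differences $Z_j\in\{-1,0,1\}$. As in Zhang et al. (2026), the $p$-value is $\Pr_\xi[|\sum_j\xi_jZ_j|\ge|\sum_jZ_j|]$ for independent uniform signs $\xi_j$. The test rejects when the $p$-value is at most its significance level. Within each graph level, median elimination selects the most suspicious probe, and we retest that probe on fresh samples.

### 4.2 Theoretical Analysis

**Definition 4.1** (Separation per unit cost). *For two endpoints and a context limit $L$, let*

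$$\Gamma:=\max_{|q|\le L}\frac{H(q)^2}{w(|q|)}.$$

**Theorem 4.2** (Optimal end-to-end cost). *For all prices and all $K\ge2$, $L\ge3$, $0<\varepsilon\le1/5$ and $0<\eta\le1/3$,*

$$\mathcal C^\star(K,L,\varepsilon,\eta)=\Theta\Big(K^2\Big[\frac{c_pL+c_g}{\varepsilon^2}\log\frac1\eta+\frac{\log K}{\log\ell}+\log\log\ell\Big]\Big).$$

*The same formula holds if $\mathrm{TV}$ replaces $H$ in Definition 3.2.*

The three terms pay for testing, for finding comparable tokens, and for balancing them. The last two do not depend on $\varepsilon$ or $\eta$, and none depends on $B$.

**Theorem 4.3** (Optimal supplied query). *Let $L\ge3$, $0<\eta\le1/3$ and $\Gamma>0$.*

1. *Some probe has length at most $\ell$, uses at most three distinct tokens, and lets the paired permutation test achieve both errors at most $\eta$ at cost $O(\Gamma^{-1}\log(1/\eta))$.*
2. *Consider any test with queries of length at most $L$ that distinguishes $(\mathbf A_0,\mathbf A_0)$ from $(\mathbf A_0,\mathbf A_1)$ with both errors at most $\eta$. Even if it knows both matrices, its cost is $\Omega(\Gamma^{-1})$. If $H(q)\le1$ for all $|q|\le L$, its cost is $\Omega(\Gamma^{-1}\log(1/\eta))$.*
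3. *Always $\Gamma\ge\kappa(B)\Delta^2/10$, so the cost in part 1 is at most a constant times (1).*

We can also price query selection in the parameters of (1).

**Proposition 4.4** (Bounded scores). *Let $0<\Delta_0\le\min\{1,B_0\}$ and $0<\eta\le1/3$. For unknown endpoints with $B\le B_0$, the optimal number of input tokens for testing $\Delta=0$ against $\Delta\ge\Delta_0$ with both errors at most $\eta$ is*

$$\Theta\Big(\frac{K^2\log(1/\eta)}{\kappa(B_0)\Delta_0^2}\Big).$$

*The upper bound uses two-token queries, and the lower bound allows any length.*

Appendices A and B prove Theorem 4.2. Appendix C proves the other two statements.

## 5 Cost Comparison

The comparisons in this section are analytical. We report no experiments.

**Impact of a third token.** Take $K=3$ and $B\ge2$. Set $b_0(1,3)=b_0(2,3)=b_1(1,3)=B$ and $b_1(2,3)=B-1$, with all other normalized scores zero. Every query of length at most two has $\mathrm{TV}(q)\le e^{1-B}$, so any test confined to such queries needs $\Omega(e^B)$ calls. On $q=(1,2,3)$, endpoint 0 returns tokens 1 and 2 equally often. At endpoint 1 their probabilities differ by at least $(1-1/e)/3$. Hence $\mathrm{TV}(q)\ge1/10$, and $O(\log(1/\eta))$ calls suffice.

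**Impact of prices and context.** Theorem 4.2 has the following special cases.

| Resource | Context limit | Optimal order |
|---|---|---|
| Input tokens | any $L\ge3$ | $K^2(L\varepsilon^{-2}\log(1/\eta)+\log K)$ |
| Calls | constant $L\ge 3$ | $K^2(\varepsilon^{-2}\log(1/\eta)+\log K)$ |
| Calls | $L=K^{\Theta(1)}$ | $K^2(\varepsilon^{-2}\log(1/\eta)+\log\log K)$ |

In the first row $\ell=3$. Queries of length three are therefore optimal in input tokens, even when the promised difference occurs on a long prompt. For calls, the search cost is not monotone in $L$. A longer context speeds up sorting, but it also enlarges the set of prompts that the audit must cover.

## 6 Conclusion

We have determined the cost of equality testing for discrete attention, query selection included. For each of about $K^2$ token pairs, an optimal audit pays for one supplied-query test and a small additive search. The results concern one-token responses from a single attention layer without positional information. The constants are large and have not been optimized, and we make no claim about deployed multilayer models.

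## REFERENCES

J. Acharya, C. L. Canonne, and G. Kamath. A chasm between identity and equivalence testing with conditional queries. *Theory of Computing*, 2018.

M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.

S. Bhattamishra, K. Shah, M. Hahn, and V. Kanade. Provably learning attention with queries. arXiv:2601.16873, 2026.

T. Bruckner. One token is enough: Fingerprinting and verifying large language models from single-token output distributions. arXiv:2607.10252, 2026.

C. L. Canonne, D. Ron, and R. A. Servedio. Testing probability distributions using conditional samples. *SIAM Journal on Computing*, 2015.

D. Chakraborty, S. Chakraborty, and G. Kumar. Tight lower bound on equivalence testing in conditional sampling model. arXiv:2308.11558, 2023.

T. Chauvin, C. Lalanne, E. Le Merrer, J.-M. Loubes, F. Taïani, and G. Tredan. Token-efficient change detection in LLM APIs. In *ICML*, 2026.

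F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.

I. Gao, P. Liang, and C. Guestrin. Model equality testing: Which model is this API serving? In *ICLR*, 2025.

L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. In *ICALP*, 2024. arXiv:2311.00840.

Y. Gu, Z. Song, and J. Yin. Binary hypothesis testing for softmax models and leverage score models. In *ICML*, 2025.

M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat, and S. Oymak. From self-attention to Markov models: Unveiling the dynamics of generative transformers. In *ICML*, 2024.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.

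S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 5:623–648, 2004.

E. Price, K. Tian, Z. Xun, and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.

W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 1990.

J. Zhang, Y. Peng, Y. Wang, and S. Wang. One character at a time: Frustratingly simple and cost-efficient black-box model equality testing. Manuscript and arXiv:2612.11470, 2026.

# Appendix

## LIST OF CONTENTS

- **Section A**: Proof of the Upper Bound.
- **Section B**: Proof of the Lower Bound.
- **Section C**: Proofs for Supplied Queries and Bounded Scores.

## A PROOF OF THE UPPER BOUND

We rely on two published results. In both, $0<\delta\le1/3$.

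**Noisy search** (Gretta and Price, 2024, Theorem 1.1, with target $1/2$ and tolerance $1/6$). *Let $M\ge1$ coins have unknown means $p_1\le\dots\le p_M$, and add coins $p_0=0$ and $p_{M+1}=1$. With $O(\log(M/\delta))$ flips one finds, with probability at least $1-\delta$, an index $u\in\{0,\dots,M\}$ with $p_u\le2/3$ and $p_{u+1}\ge1/3$.*

**Median elimination** (Even-Dar et al., 2006). *Among $M$ arbitrary coins, $O(M\log(1/\delta))$ flips suffice to find, with probability at least $1-\delta$, a coin whose mean is within $1/8$ of the largest.*

Every subroutine uses fresh calls and is stopped at its stated budget, with an arbitrary output if necessary. All cost bounds therefore hold on every execution.

**Lemma A.1** (Prices). *We have $w(\ell)\le3$. For $1\le r\le L$, we have $r/\ell\le w(r)$ and $r\le\ell^{w(r)}$.*

*Proof.* Either $\ell=3$ or $c_p\ell\le1+c_p$, which gives the first claim. The other claims follow from $w(r)\ge1$ when $r\le\ell$. If $r>\ell$, then $\ell<L$, so $c_p\ell\ge1$. Thus $w(r)\ge r/\ell\ge\log r/\log\ell$, because $z/\log z$ increases for $z\ge3$. □

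### A.1 Reduction to One Pair of Tokens

Fix a last token $k$ and an endpoint $m$. Write

$$x_i:=b_m(i,k),\qquad y_i:=b_{1-m}(i,k),$$

so that $x_k=y_k=0$. For a query ending in $k$, let $P$ and $Q$ be the response laws of endpoints $m$ and $1-m$. Define

$$d_{ab}:=\min\{1,|(x_a-x_b)-(y_a-y_b)|\},\qquad \lambda_{ab}:=\min\{1,\ell e^{-|x_a-x_b|}\}.$$

The function $d$ satisfies the triangle inequality. The following terms are relative to $(m,k)$.

- A pair $\{a,b\}$ of distinct tokens is *admissible* if $\max\{x_a,x_b\}\ge0$. Every pair containing $k$ is admissible.
- The pair is *reversed* if $|x_a-x_b|\ge1$ and $(x_a-x_b)(y_a-y_b)\le0$.
- Its *weight* $h_{ab}$ is 1 if it is reversed, and $\sqrt{\lambda_{ab}}\,d_{ab}$ otherwise.
- The *$x$-excess* of a walk $a_0,\dots,a_r$ is $\sum_u|x_{a_u}-x_{a_{u-1}}|-|x_{a_r}-x_{a_0}|$. If $x_{a_r}\ge x_{a_0}$, this is twice the total size of its downward steps.
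- A *route* is a walk along admissible pairs with $x$-excess at most 40. Its weight is the sum of the weights of its steps.

**Lemma A.2** (Witness pair). *If $0<\gamma\le e^{-33}\sqrt\Gamma$, then for some $(m,k)$ there is an admissible pair such that every route joining it has weight greater than $\gamma$.*

*Proof.* Let $q$ attain $\Gamma$, and let $k$ be its last token. Suppose that, for both values of $m$, every admissible pair has a route of weight at most $\gamma$. Since $\Gamma\le2$, we have $e^{10}\gamma<1$, and these routes have no reversed step. We derive three inequalities. Each also holds with $(x,P)$ and $(y,Q)$ exchanged.

First, each step $\{a',b'\}$ of a route between $a$ and $b$ has $|x_{a'}-x_{b'}|\le|x_a-x_b|+40$. Hence $\lambda_{a'b'}\ge e^{-40}\lambda_{ab}$. By the triangle inequality, every admissible pair satisfies

$$d_{ab}^2\le e^{40}\gamma^2/\lambda_{ab}\le e^{40}\gamma^2\big(1+e^{|x_a-x_b|}/\ell\big).\tag{2}$$

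Second, every admissible pair satisfies

$$x_a\ge x_b\ \Longrightarrow\ y_a\ge y_b-21.\tag{3}$$

To see this, follow the route from $b$ to $a$. A step with $x$-increment at least 1 has positive $y$-increment, because it is not reversed. The remaining $x$-increments lie in $[-20,1)$ and sum to at least $-20$. These steps have $\lambda\ge e^{-20}$, so their $d$-values sum to at most $e^{10}\gamma<1$. Their $y$-increments therefore sum to at least $-21$.

Third, let $a$ and $b$ occur in $q$, and let them be equal or form an admissible pair. Then

$$x_a\le x_b+21\ \Longrightarrow\ P_a d_{ab}^2\le e^{61}\gamma^2(P_a+\nu_a/\ell).\tag{4}$$

Indeed, $P_a\le\nu_a\min\{1,e^{x_a-x_b}\}$. Thus $P_ae^{|x_a-x_b|}\le e^{21}\nu_a$, and (2) applies.

We now claim that all distinct $i,j$ occurring in $q$ satisfy

$$P_iQ_jd_{ij}^2\le2e^{61}\gamma^2\big[(P_i+\nu_i/\ell)Q_j+P_i(Q_j+\nu_j/\ell)\big].\tag{5}$$

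*Case 1: $x_i\le21$ and $y_j\le21$.* Use $d_{ij}^2\le2d_{ik}^2+2d_{jk}^2$. Apply (4) to $P_id_{ik}^2$, and its exchanged version to $Q_jd_{jk}^2$.

*Case 2: $x_i>21$.* The pair $\{i,j\}$ is admissible for $x$. If $x_j\ge x_i$, apply (4) to $P_id_{ij}^2$. Otherwise (3) gives $y_j\le y_i+21$. Also $y_i>0$, since $y_k\ge y_i$ would imply $0\ge x_i-21$ by the exchanged version of (3). So $\{i,j\}$ is admissible for $y$, and the exchanged version of (4) applies to $Q_jd_{ij}^2$.

*Case 3: $y_j>21$.* This is Case 2 with $(x,P,i)$ and $(y,Q,j)$ exchanged.

Finally, let $\rho:=\sum_i\sqrt{P_iQ_i}\le1$. Lagrange's identity gives

$$H(q)^2=2(1-\rho)\le2(1-\rho^2)=2\sum_{i<j}\big(\sqrt{P_iQ_j}-\sqrt{P_jQ_i}\big)^2,$$

where only tokens in $q$ contribute. The ratio of $P_iQ_j$ to $P_jQ_i$ has logarithm $(x_i-x_j)-(y_i-y_j)$. Since $1-e^{-z/2}\le\min\{1,z\}$ for $z\ge0$, each summand is at most $(P_iQ_j+P_jQ_i)d_{ij}^2$. Summing (5) over ordered pairs and using Lemma A.1 yields

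$$H(q)^2\le8e^{61}\gamma^2(1+|q|/\ell)\le16e^{61}\gamma^2w(|q|).$$

Thus $\Gamma\le16e^{-5}\Gamma<\Gamma$, a contradiction. □

### A.2 Construction of the Comparison Graph

Keep $(m,k)$ fixed. For $a\ne k$, put $s_a:=\log(e^{x_a}+1/2)$, and define $s$-excess in the same way as $x$-excess.

For a nonempty $S\subseteq[K]\setminus\{k\}$ with $|S|\le\ell-1$, the operation $\mathrm{Pick}(S)$ sends endpoint $m$ one copy of each token of $S$, followed by $k$. It returns the response, except that a response $k$ is replaced by a uniform element of $S$. In particular, $\mathrm{Pick}(\{a,b\})$ returns $a$ with probability

$$\frac{e^{x_a}+1/2}{e^{x_a}+e^{x_b}+1}=\sigma(s_a-s_b).$$

**Lemma A.3** (Coarse order). *Let $\delta\le1/4$ and $\Lambda:=\log(K/\delta)$. There is a known positive integer $W=O(\Lambda^2)$ with the following property. With $O(K(1+\log K/\log\ell))$ calls one can list $[K]\setminus\{k\}$ so that, with probability at least $1-\delta$, we have $s_a\ge s_b-W$ whenever $a$ precedes $b$.*

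*Proof.* Let $\omega:=\log(8K^3/\delta)$. For a set $S$, let $v:=\max_{a\in S}e^{s_a}$, and call $a\in S$ *bad* if $e^{s_a}<e^{-\omega}v$. If a bad token exists, then $1<2e^{-\omega}v$, and the best token has $e^{x_a}=v-1/2\ge v/2$. The bad tokens and $k$ then have total unnormalized mass at most $(K+1)e^{-\omega}v$. Hence $\mathrm{Pick}(S)$ is bad with probability at most $4Ke^{-\omega}$.

Place the tokens at the leaves of a tree of depth $D:=\lceil\log K/\log(\ell-1)\rceil\le K$, with at most $\ell-1$ children per node. Each internal node stores the result of Pick on the tokens stored at its nonempty children. Repeatedly output the token at the root, delete its leaf, and recompute the ancestors of that leaf from the bottom up.

This takes at most $2KD$ calls, so with probability at least $1-\delta$ no pick is bad. In that event, a node of height $u$ always stores a token whose $s$-value is within $u\omega$ of the largest remaining value below it. Take $W:=\lceil D\omega\rceil$. □

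A *net* on a set $S\subseteq[K]\setminus\{k\}$ is a list of centers $r_1,\dots,r_M\in S$ and an assignment of every token of $S$ to a center. Each center is assigned to itself. The net is *valid* if $s_{r_{u+1}}\ge s_{r_u}+1$ for all $u$, and every token is within $s$-distance 2 of its center.

The graph of a net joins every noncenter to its center by an edge of level 0. For $t\ge0$ and $j\ge1$, it also joins $r_{j2^t}$ to $r_{(j+1)2^t}$ by an edge of level $t$, whenever both exist.

**Lemma A.4** (Nets). *With $O(|S|\log(|S|/\delta))$ calls one can build a net that is valid with probability at least $1-\delta$. Its graph has at most $2|S|2^{-t}$ edges of level $t$. If the net is valid, any two tokens of $S$ are joined by a walk with $s$-excess at most 8 and at most four steps per level.*

*Proof.* Make the first token a center, and insert the others one at a time. Suppose the current net is valid. To insert $a$, run noisy search on the coins $\sigma(s_{r_u}-s_a)$. On success it returns $u$ with $s_{r_u}\le s_a+\log2$ and $s_{r_{u+1}}\ge s_a-\log2$, where a missing neighbor is ignored.

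Next estimate the means of these two coins to a small constant accuracy. On success, this lets us declare a neighbor close whenever its distance from $s_a$ is at most 1, and never when the distance exceeds 2. If a neighbor is declared close, assign $a$ to it. Otherwise both distances exceed $1>\log2$, so $s_{r_u}+1<s_a<s_{r_{u+1}}-1$. We then insert $a$ as a center between them. With $O(\log(|S|/\delta))$ calls, an insertion fails with probability at most $\delta/|S|$.

The edge count is immediate. Every integer interval $[u,v)$ splits into dyadic intervals with at most two of each length. So any two centers are joined by a monotone walk with at most two steps per level. Attaching the two end tokens adds at most two steps and at most 8 to the excess. □

**Lemma A.5** (Comparison graph). *Let $\delta\le1/4$. With*

$$O\big(K[\log K/\log\ell+\log\log\ell+\log(1/\delta)]\big)$$

*calls of length at most $\ell$, one can build a multigraph on $[K]$ with at most $5K2^{-t}$ edges of level $t$. Each fixed admissible pair is, with probability at least $1-4\delta$, joined in this graph by a route with at most 12 steps per level.*

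*Proof.* Cut the list from Lemma A.3 into consecutive blocks of size $W\lceil\Lambda\rceil$, the last possibly shorter. Build a net on each block. If there are several blocks, *export* the first $W+1$ and the last $W+1$ centers of each block, or all its centers if it has fewer. Build one more net on the exported tokens. The graph consists of all net edges, together with a level-0 edge from $k$ to every other token. The edge count follows from Lemma A.4.

The block nets take $O(K[\log\Lambda+\log(1/\delta)])$ calls. The inequality $\log z\le z$ gives

$$\log\Lambda\le\frac{\Lambda}{\log\ell}+\log\log\ell\le\frac{\log K}{\log\ell}+\log\frac1\delta+\log\log\ell.$$

At most $8K/\Lambda$ tokens are exported, so their net takes $O(K)$ calls. This proves the call bound.

Fix an admissible pair $\{i,j\}$. If it contains $k$, use its direct edge. Otherwise, if $\min\{x_i,x_j\}<17$, the walk $i,k,j$ has $x$-excess at most 34 and is a route. So assume $x_i,x_j\ge17$. With probability at least $1-4\delta$, the coarse order is correct, and the export net and the nets of the blocks containing $i$ and $j$ are valid. Work on this event.

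We claim that, if $a$ lies in a block $S$ with a valid net and $b$ lies in another block, then $S$ exports some $a'$ with

$$|s_a-s_{a'}|+|s_{a'}-s_b|\le|s_a-s_b|+4.\tag{6}$$

Let $r_1,\dots,r_M$ be the centers of $S$, and let $r$ be the center of $a$. It suffices to find an exported $a'$ with $s_{a'}$ between $s_r$ and $s_b$. If $r$ is exported, take $a'=r$. If not, and $b$ precedes $S$, then

$$s_b\ge s_{r_M}-W\ge s_{r_{M-W}}\ge s_r,$$

so take $a'=r_{M-W}$. If $b$ follows $S$, take $a'=r_{W+1}$ by the symmetric argument.

If $i$ and $j$ share a block, use the walk from Lemma A.4. Otherwise apply (6) to $(i,j)$ to obtain $i'$, and then to $(j,i')$ to obtain $j'$. Concatenate the three net walks from $i$ to $i'$, from $i'$ to $j'$, and from $j'$ to $j$. In both cases the walk has at most 12 steps per level and $s$-excess at most $4+4+3\cdot8=32$.

Every vertex of this walk has $s$-value at least $\min\{s_i,s_j\}-16\ge1$. On $[1,\infty)$, the map $s\mapsto x=\log(e^s-1/2)$ is positive, increasing and $5/4$-Lipschitz. Hence all steps are admissible. Since excess is twice the total size of the backward steps, the $x$-excess is at most $\frac54\cdot32=40$. □

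### A.3 Balancing and Testing

**Lemma A.6** (Balanced probes). *Given $(m,k)$, a pair $\{a,b\}$ and $\delta\le1/4$, one can produce at most six probes using $O(\log\log\ell+\log(1/\delta))$ calls. All queries involved have length at most $\ell$ and at most three distinct tokens. If the pair is admissible, then with probability at least $1-\delta$ some probe has gap at least $h_{ab}/35$.*

*Proof.* We choose at most three queries, and pair each with $a$ and with $b$.

The first query contains each distinct token among $a,b,k$ once, with $k$ last. Suppose the pair is admissible and reversed. Name it so that $x_a\ge x_b+1$ and $y_a\le y_b$. Then $P_a\ge1/3$, $P_b\le P_a/e$ and $Q_a\le Q_b$. The two gaps sum to at least $(1-e^{-1/2})/\sqrt3>2/35$, which settles this case.

The other queries come from the following search, run for each naming of the pair with $a\ne k$. Let $T:=\lfloor\log_2(\ell-2)\rfloor$, so that $2^T\ge\ell/6$. For $-T\le u\le T$, let $q_u$ have $2^{\max\{u,0\}}$ copies of $a$, then $2^{\max\{-u,0\}}$ copies of $b$, then one $k$. The odds that endpoint $m$ returns $a$ are

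$$o_u=\frac{2^{\max\{u,0\}}e^{x_a}}{2^{\max\{-u,0\}}e^{x_b}+1}.$$

They satisfy $o_u\le o_{u+1}\le2o_u$. Run noisy search on these $2T+1$ coins to obtain $u\in\{-T-1,\dots,T\}$. Keep $q_{\max\{u,-T\}}$, and call its odds $o$.

An admissible pair has a naming with $a\ne k$ and $x_b\ge0$. For this naming, $2^{u-1}e^{x_a-x_b}\le o_u\le2^ue^{x_a-x_b}$. If the search succeeds, there are three cases.

- If $-T\le u<T$, then $1/4\le o\le2$.
- If $u=T$, then $\lambda_{ab}/12\le o\le2$.
- If $u=-T-1$, then $1/2\le o\le6/\lambda_{ab}$.

Thus $\min\{o,1/o\}\ge\lambda_{ab}/12$. We have $P_a=o/(1+o)$, and $P_b\ge(1-P_a)/2$ because $x_b\ge0$. Hence $\min\{P_a,P_b\}\ge\lambda_{ab}/48$.

The numbers $\log(Q_a/P_a)$ and $\log(Q_b/P_b)$ differ by at least $d_{ab}$. One of them therefore has magnitude at least $d_{ab}/2$. The corresponding gap is at least

$$\sqrt{\lambda_{ab}/48}\,(1-e^{-d_{ab}/4})\ge\sqrt{\lambda_{ab}/48}\;d_{ab}/5\ge\sqrt{\lambda_{ab}}\,d_{ab}/35.\qquad\square$$

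The next lemma restates the analysis of Zhang et al. (2026) in terms of gaps. We include the argument for completeness.

**Lemma A.7** (One probe). *At significance level $\alpha$, the permutation test rejects a probe of gap zero with probability at most $\alpha$. If the gap is at least $g>0$ and $n\ge16g^{-2}\log(2/\alpha)$, it rejects with probability at least $1-\alpha$.*

*Proof.* At gap zero, the nonzero $Z_j$ are independent uniform signs given $(|Z_j|)_j$, so the $p$-value is valid.

Otherwise assume that the two means satisfy $p_0>p_1$. Put $r:=\Pr[Z_j\ne0]\le p_0+p_1$ and $\theta:=(p_0-p_1)/r\le1$. Then

$$r\theta^2\ge\frac{(p_0-p_1)^2}{p_0+p_1}\ge(\sqrt{p_0}-\sqrt{p_1})^2\ge g^2.$$

Let $N:=\sum_j|Z_j|$. Chernoff's bound for $N$ and Hoeffding's inequality given $N$ show that $N\ge nr/2$ and $\sum_jZ_j\ge N\theta/2$, except with probability at most $e^{-nr/8}+e^{-nr\theta^2/16}\le\alpha$. On that event, Hoeffding's inequality bounds the $p$-value by $2e^{-N\theta^2/8}\le2e^{-ng^2/16}\le\alpha$. □

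**Lemma A.8** (Many probes). *Let $0<g\le1$ and $\delta\le1/3$. Given $M$ probes, $O(Mg^{-2}\log(1/\delta))$ calls distinguish "all gaps are zero" from "some gap is at least $g$", with both errors at most $\delta$.*

*Proof.* Regard each probe as a coin that shows heads when the test of Lemma A.7 with $\alpha=1/4$ rejects. A flip takes $O(g^{-2})$ calls. Under the first hypothesis all means are at most $1/4$. Under the second some mean is at least $3/4$, so median elimination returns a coin of mean at least $5/8$ with probability at least $1-\delta/2$. Flip the returned coin $O(\log(1/\delta))$ more times, and reject if the fraction of heads exceeds $7/16$. □

*Proof of Theorem 4.2, upper bound.* Set $\delta:=\eta/6$ and $\gamma:=e^{-33}\varepsilon/\sqrt{w(L)}$. The audit has three steps.

1. Build the graph of Lemma A.5 for each of the $2K$ choices of $(m,k)$.
2. Apply Lemma A.6 to every edge. Probes inherit the level of their edge, so at most $60K^22^{-t}$ probes have level $t$.
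3. For each nonempty level $t$, apply Lemma A.8 with gap $g_t:=\gamma2^{-t/4}/(76\cdot35)$ and error $\delta2^{-t}$. Reject if any level rejects.

Steps 1 and 2 use $O(K^2[\log K/\log\ell+\log\log\ell+\log(1/\eta)])$ calls. Step 3 uses

$$O\Big(\sum_{t\ge0}K^22^{-t}\cdot\frac{2^{t/2}}{\gamma^2}\Big(t+\log\frac1\delta\Big)\Big)=O\Big(\frac{K^2w(L)}{\varepsilon^2}\log\frac1\eta\Big)$$

calls. Each call costs at most 3, which gives the stated cost.

If the endpoints agree, every gap is zero, whichever probes were built. The audit then rejects with probability at most $2\delta\le\eta$.

Under the alternative, $\Gamma\ge\varepsilon^2/w(L)$. Lemma A.2 supplies a witness pair, which does not depend on the audit's randomness. With probability at least $1-4\delta$, its graph contains a route for it with at most 12 steps per level. This route has weight greater than $\gamma$, and $12\sum_{t\ge0}2^{-t/4}<76$. So it has an admissible edge, of some level $t$, with weight at least $\gamma2^{-t/4}/76$.

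This edge is determined before step 2. With probability at least $1-\delta$ it yields a probe of gap at least $g_t$. Level $t$ then rejects with probability at least $1-\delta$. The total error is at most $6\delta=\eta$. Since $\mathrm{TV}\le H$, the same audit works for total variation. □

## B PROOF OF THE LOWER BOUND

**Lemma B.1** (Cost of testing). *Let $u>0$, $0<\theta\le1$ and $\eta\le1/3$. Let $\mathbf A$ have zero diagonal and all other entries $\log u$. For $i\ne k$, obtain $\mathbf A^{ik}$ by adding $\theta$ to entry $(i,k)$. Suppose a test of finite cost accepts $(\mathbf A,\mathbf A)$ and rejects every $(\mathbf A,\mathbf A^{ik})$, each with probability at least $1-\eta$. Then, under $(\mathbf A,\mathbf A)$,*

$$\mathbb E\sum_{\text{calls}}u(|q|-1)\ge\frac{K(K-1)}{5\theta^2}\log\frac1\eta.$$

*Proof.* Only calls to endpoint 1 that end in $k$ are affected by the change to $\mathbf A^{ik}$. For such a call, put $p:=p_{\mathbf A}(i\mid q)\le u\nu_i$. The Kullback–Leibler divergence $\mathrm{KL}(p_{\mathbf A}(\cdot\mid q)\,\|\,p_{\mathbf A^{ik}}(\cdot\mid q))$ equals

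$$\log(1+p(e^\theta-1))-p\theta\le p(e^\theta-1-\theta)\le u\nu_i\theta^2.$$

By the chain rule, the divergence between the transcripts is the expected sum of these divergences under the null. By data processing, it is at least $(1-2\eta)\log\frac{1-\eta}\eta\ge\frac15\log\frac1\eta$. Sum over $(i,k)$ and use $\sum_{i\ne k}\nu_i\le|q|-1$. □

For the rest of this section, fix an audit of finite cost $\mathcal C$ for the total variation version of Definition 3.2. Every audit for the Hellinger version is also of this kind.

In a *tiered endpoint*, each column has finite scores and an ordered partition of $[K]$ into tiers. A query is answered by Definition 3.1 restricted to the highest tier that it contains. This is the limit of the ordinary endpoints obtained by adding $G$ times the tier index to each score, as $G\to\infty$.

The audit makes at most $\mathcal C$ calls from a finite set of queries, so its error guarantees pass to this limit. Consequently:

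> (∗) Suppose tiered endpoints $\mathbf A,\mathbf A'$ have $\mathrm{TV}(q)>1/5$ for some $|q|\le L$. Under any coupling that shares the audit's random seed, the transcripts on $(\mathbf A,\mathbf A)$ and $(\mathbf A,\mathbf A')$ differ with probability at least $1/3$.

We apply this with $\mathrm{TV}(q)=\sigma(1)-1/2>1/5$.

**Lemma B.2** (Cost of finding comparable tokens). *Let $n:=\lfloor(K-1)/2\rfloor$. If $n$ exceeds a universal constant and $L\le n^{1/4}$, then $\mathcal C=\Omega(K^2\log K/\log\ell)$.*

*Proof.* In column $k$, fix $2n$ tokens other than $k$ and match them uniformly at random. Make the $n$ matched pairs tiers, in random order. Put the remaining tokens, including $k$, in a lowest tier. All finite scores are zero, and columns are independent. Run the audit on $(\mathbf A,\mathbf A)$ for this random $\mathbf A$.

Say that a matched pair $\{a,b\}$ of column $k$ is *covered* if some query ending in $k$ contains both tokens. Adding 1 to the score of $a$ in column $k$ changes the response law only on such queries. It gives distance $\sigma(1)-1/2$ on $(a,b,k)$. By (∗), for each fixed $\mathbf A$, each matched pair is covered with probability at least $1/3$. Hence at least $r:=\lceil n/6\rceil$ pairs of column $k$ are covered with probability at least $1/6$.

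Let $T:=n\log n/(24\log\ell)$. Condition on the audit's seed, on the other columns, and on the randomness used to answer calls to those columns. The calls ending in $k$ then form a decision tree that does not depend on the matching in column $k$. Cut each branch just before its expenditure on these calls would exceed $T$.

A node with query $q$ has at most $|q|\le\ell^{w(|q|)}$ children, by Lemma A.1. By induction, the cut tree has at most $\ell^T=n^{n/24}$ leaves. Each branch has at most $T$ calls. So at most $E:=\lfloor TL^2\rfloor\le n^{3/2}\log n$ pairs of tokens occur together in its queries.

Any $r$ given disjoint pairs all belong to the matching with probability at most $\prod_{j=0}^{r-1}(2n-2j-1)^{-1}\le n^{-r}$. For large $n$, the probability that some branch covers $r$ matched pairs is therefore at most

$$n^{n/24}\binom Er n^{-r}\le n^{n/24}\Big(\frac{6e\log n}{\sqrt n}\Big)^r\le n^{n/24-n/18}\le\frac1{12}.$$

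Thus the audit spends more than $T$ on column $k$ with probability at least $1/12$. Summing expectations over columns gives $\mathcal C\ge KT/12$. □

**Lemma B.3** (Cost of balancing). *If $L$ exceeds a universal constant, then $\mathcal C=\Omega(K^2\log\log L)$.*

*Proof.* Let $g:=\lfloor\sqrt{\log_2(L-2)}\rfloor$ and $N_0:=\lfloor\frac12\log_2g\rfloor$. In column $k$, fix $\lfloor K/2\rfloor$ disjoint pairs $(a,b)$ as tiers, the lowest of which has $b=k$. Place any remaining token below them. Within each pair, give $b$ score 0 and give $a$ score $-gJ\log2$. Here $J$ is uniform on $[g]$, independently over all pairs and columns.

Consider the query with $2^{gJ}$ copies of $a$, one $b$, and a final $k$ if $b\ne k$. It has length at most $L$ and returns $a$ with probability $1/2$. So (∗) applies when the score of $a$ in column $k$ is raised by 1.

A call *belongs* to a pair of column $k$ if its query ends in $k$ and this pair is the highest tier present. Run the audit on $(\mathbf A,\mathbf A)$. Each call belongs to at most one pair. We can therefore fix a pair $(a,b)$ whose number $N$ of calls satisfies $\mathbb EN\le\mathcal C/(K\lfloor K/2\rfloor)$. One of its calls is *near* if $\nu_a,\nu_b\ge1$ and

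$$|\log_2(\nu_a/\nu_b)-gJ|<g/2.$$

Condition on the seed, on the scores of all other pairs, and on the randomness used to answer calls that do not belong to $(a,b)$. The first $N_0$ calls belonging to $(a,b)$ form a binary decision tree that does not depend on $J$. It has fewer than $2^{N_0}\le\sqrt g$ queries, and each is near for at most one value of $J$. So a near call occurs among the first $N_0$ with probability at most $g^{-1/2}$.

Now raise the score of $a$ by 1. This affects only calls belonging to $(a,b)$. On such a call that is not near, one fixed token of the pair has probability at most $e2^{-g/2}$ under both laws. The two laws are thus within $e2^{-g/2}$ in total variation. Couple the two runs maximally at each call until they differ. Then (∗) gives

$$\frac13\le\Pr[N>N_0]+g^{-1/2}+eN_02^{-g/2}.$$

For large $L$, this implies $\mathbb EN\ge N_0/6=\Omega(\log\log L)$. □

*Proof of Theorem 4.2, lower bound.* Take $u=1/(L-1)$ and $\theta=5\varepsilon$ in Lemma B.1. The query with $L-1$ copies of $i$ followed by $k$ separates $\mathbf A$ from $\mathbf A^{ik}$ by $\sigma(\theta)-1/2\ge\theta/5=\varepsilon$ in total variation. So the lemma applies to our audit. Since $u(|q|-1)\le|q|/L\le w(|q|)/w(L)$, we obtain

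$$\mathcal C\ge\frac{K(K-1)\,w(L)}{125\,\varepsilon^2}\log\frac1\eta.\tag{7}$$

Lemma B.2 gives the second term when $n$ is large and $L\le n^{1/4}$. If $n$ is bounded, (7) already dominates that term. It also does so if $n$ is large and $L>n^{1/4}$, because Lemma A.1 then gives $w(L)\ge\log L/\log\ell\ge\log n/(4\log\ell)$.

Lemma B.3 gives the third term when $L$ is large, since $\ell\le L$. For bounded $L$, (7) dominates it. The largest of the three terms is at least a third of their sum. □

## C PROOFS FOR SUPPLIED QUERIES AND BOUNDED SCORES

**Lemma C.1** (Two-token separation). *If $(i,k)$ attains $\Delta$, then $q=(i,k)$ has $H(q)^2\ge\kappa(B)\Delta^2/5$.*

*Proof.* Write $\sqrt{\sigma(z)}=\sin\phi(z)$ with $\phi(z)\in(0,\pi/2)$. On $[-B,B]$,

$$\phi'(z)=\tfrac12\sqrt{\sigma(z)(1-\sigma(z))}\ge\tfrac12\sqrt{\kappa(B)}.$$

The square roots of the two response laws are unit vectors at an angle $\psi$ with $\frac12\sqrt{\kappa(B)}\,\Delta\le\psi\le\pi/2$. Hence $H(q)^2=4\sin^2(\psi/2)\ge8\psi^2/\pi^2\ge\kappa(B)\Delta^2/5$. □

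*Proof of Theorem 4.3.* For part 1, apply Lemma A.2 with $\gamma=e^{-33}\sqrt\Gamma$. The witness pair is itself a one-step route, so its weight exceeds $\gamma$. Lemma A.6 shows that a probe of the required form has gap at least $\gamma/35$. Lemma A.7 then uses $O(\Gamma^{-1}\log(1/\eta))$ calls, each of cost at most 3.

For part 2, define the affinity of two laws as $\sum\sqrt{pp'}$. A call with query $q$ has affinity at least $1-H(q)^2/2\ge1-\Gamma w(|q|)/2$ between the two hypotheses. Fix the seed of a test of cost $\mathcal C$. Induction on its decision tree shows that the transcripts have affinity at least $1-\Gamma\mathcal C/2$.

If $H(q)\le1$ throughout, then $1-H(q)^2/2\ge e^{-H(q)^2}$, and the same induction gives affinity at least $e^{-\Gamma\mathcal C}$. Both bounds survive averaging over the seed. By data processing, errors at most $\eta$ force the affinity to be at most $2\sqrt{\eta(1-\eta)}$. For $\eta\le1/3$, both claims follow.

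Part 3 follows from Lemma C.1 and $w(2)\le2$. □

*Proof of Proposition 4.4.* Use the $2K(K-1)$ probes formed by a query $(i,k)$ with $i\ne k$ and either of its tokens. If $\Delta=0$, all gaps vanish. If $\Delta\ge\Delta_0$, Lemma C.1 gives a probe with squared gap at least $\kappa(B_0)\Delta_0^2/10$. Lemma A.8 proves the upper bound.

For the lower bound, apply Lemma B.1 with $u=e^{-B_0}$ and $\theta=\Delta_0$. All of its instances have $B\le B_0$, its alternatives have $\Delta=\Delta_0$, and $u\le4\kappa(B_0)$. □
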